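\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\numberwithin{equation}{section}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{methodI}{Phragm\'en's ordered method, in rounds}
\newtheorem*{methodII}{Phragm\'en's ordered method, in continuous time}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand\phragmen{Phragm\'en}
\newcommand\cC{\mathcal C}
\newcommand\cD{\mathcal D}
\newcommand\cE{\mathcal E}
\newcommand\cG{\mathcal G}
\newcommand\rmA{\mathrm A}
\newcommand\rmB{\mathrm B}
\newcommand\rmC{\mathrm C}

\title[Monotonicity of Phragm\'en's ordered method]
{A short proof of monotonicity for Phragm\'en's ordered method}
\author{Claude}
\date{Autonomous unpublished manuscript}

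\begin{document}

\begin{abstract}
Janson proved that a candidate elected by \phragmen's method for ordered
ballots remains elected after being added to some ballots or moved up on
them, provided ties are resolved consistently. We give a short proof, in
which one counting lemma is applied to the change and then to its reverse.
We also shorten the proof of Janson's proportionality theorem for
\phragmen's ordered and unordered methods.
\end{abstract}

\maketitle

\section{Introduction}\label{Sintro}

This note gives a simple proof of the monotonicity theorem for \phragmen's
ordered method, due to Janson \cite[Theorem~14.3]{Janson}. The theorem says
that, apart from the resolution of ties, a candidate cannot lose a seat by
being added to ballots or moved up on them.

\subsection{Background}

\phragmen's ordered method has been part of Swedish election law since 1921;
see \cite{Janson} for its history. It can be run in continuous time
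\cite[Remark~9.1]{Janson}. In that form it is a close relative of the eating
algorithm of Bogomolnaia and Moulin \cite{BM} and of veto by consumption
\cite{IK}, as pointed out in \cite{Peters}.

The only earlier proof of the theorem that I know is Janson's, and later
work such as \cite{AzizEtAl,AzizLee,Peters} refers to it. That proof follows
the voting power of every candidate as a function of time, before and after
the change. A system of inequalities between these functions is established
by induction over the merged sequence of election times. In the induction
step, the competitors of the favoured candidate are handled by comparing
derivatives, and the favoured candidate by a separate conservation argument
that takes exhausted ballots into account. Kizilkaya and Kempe
\cite[Lemma~7]{KK} prove monotonicity of a related veto rule, also by
induction over event times.

The proof below compares only the times at which the candidates are elected,
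and it needs no induction. Its one ingredient is Lemma~\ref{L}: if a change of
the ballots delays some winners, then the set of delayed winners has lost
ground on some ballot. The lemma holds for arbitrary changes, so it can be
used in both directions. One direction takes care of the favoured candidate,
and the other of the competitors.

The idea of summing over all coordinates that have increased is borrowed from
the theory of markets with substitute goods, where it is a standard way of
comparing two price vectors; see for example \cite{BGH}, and \cite{AL} for
cutoffs in matching markets. Here the election times play the role of
prices. Exhaustion times in two runs of the eating algorithm have also been
compared in work on strategyproofness \cite{BM,SV}.

\subsection{Contents of the paper}

Sections \ref{Snot} and \ref{Smethod} fix the notation and define the method.
The monotonicity theorem is proved in Section~\ref{Smono}, where we also note
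what the same proof gives when several candidates are favoured at once.
Section~\ref{Sprop} treats the proportionality theorem
\cite[Theorem~16.1]{Janson}. No result from the literature is used in the
proofs.

\section{Assumptions and notation}\label{Snot}

There are finitely many voters and candidates, and $s$ of the candidates are
to be elected. The set $\cE$ of these $s$ candidates is the \emph{outcome}.

Unless otherwise stated, a ballot is an ordered list of distinct candidates,
of any length. Empty ballots are allowed and have no effect. A new voter can
therefore be treated as one who used to cast an empty ballot, so two
elections under comparison may be assumed to have the same voters.

\section{\phragmen's ordered method}\label{Smethod}

\subsection{First formulation}\label{SSrounds}

The definition in \cite[Section~9.1]{Janson} can be written as follows.

\begin{methodI}
Let $r_\beta$ be the voting power that ballot $\beta$ has spent; initially
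$r_\beta=0$. In each round, a ballot counts for its first unelected name, if
it has one. For each unelected candidate $i$, define $t_i$ by
\begin{equation}\label{ti}
  \sum_{\beta\text{ counts for }i}(t_i-r_\beta)=1,
\end{equation}
with $t_i=\infty$ if the sum is empty. A candidate $i$ with the smallest
$t_i$ is elected. Each ballot $\beta$ counting for $i$ spends $t_i-r_\beta$ on
$i$, so that $r_\beta$ becomes $t_i$.
\end{methodI}

We let the rounds go on until all candidates have been ranked. We call a
candidate \emph{elected} once his or her turn has come, although only the first
$s$ belong to the outcome.

\subsection{An equivalent formulation}\label{SStime}

Regard the voting power $t$ as time.

\begin{methodII}
From time $0$ on, each ballot pays at rate $1$ to its first unelected name, if
it has one. A candidate is elected on having received the total amount $1$.
\end{methodII}

This is the same procedure. Indeed, $r_\beta$ is the time at which $\beta$ began
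paying its present candidate, and a ballot stays with a candidate until that
candidate is elected. Hence the left side of \eqref{ti} is the amount that
$i$ will have received at time $t_i$, if nobody is elected before then.

Let $\tau_i$ be the time at which $i$ is elected, with $\tau_i=\infty$ if $i$
is on no ballot. Candidates with equal times are \emph{tied}. They are elected
one after another with no payments in between, so the times $\tau_i$ do not
depend on how ties are resolved.

We shall use three immediate consequences of the definition.
\begin{itemize}
\item[(P1)] At time $t$, a ballot pays to its first name $i$ with $\tau_i>t$,
  if there is one.
\item[(P2)] By time $t$, a set $\cD$ of candidates has received at most
  $|\cD|$, with equality if and only if $\tau_i\le t$ for all $i\in\cD$.
\item[(P3)] If $i\in\cE$ and $j\notin\cE$, then $\tau_i\le\tau_j$.
\end{itemize}

\section{Monotonicity}\label{Smono}

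The difficulty in proving monotonicity is that a change in favour of A may
reduce what A receives from the other voters.

\begin{example}
With two ballots BA, we have $\tau_\rmB=\frac12$ and $\tau_\rmA=1$, and each
voter pays $\frac12$ to A. If one voter changes to AB, then both candidates
are elected at time $1$, and the other voter pays nothing to A.
\end{example}

\begin{theorem}[Janson {\cite[Theorem 14.3]{Janson}}]\label{Tmono}
Suppose that some ballots are changed by inserting a candidate $\rmA$ at an
arbitrary position or by moving $\rmA$ up, while the other names and their
order are kept. New ballots containing only $\rmA$ may also be added. Let $\cE$
and $\cE'$ be outcomes of \phragmen's ordered method before and after the
change.

If $\rmA\in\cE$, then $\rmA\in\cE'$, unless $\rmA$ ties for the last seat with
the same candidate in both elections, winning the tie before the change and
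losing it afterwards. In particular, there is no exception if ties are
resolved by a fixed priority order of the candidates.
\end{theorem}

The proviso on ties is also made in \cite{Janson}, at the end of the proof.
It is needed even when no ballot is changed.

Consider first any two elections with the same voters and candidates, with
election times $\tau_i$ in the first and $\tau_i'$ in the second. Suppose that
$i$ is on some voter's first ballot. We say that $i$ is \emph{dropped} if $i$ is
missing from that voter's second ballot, and that $i$ is \emph{overtaken by $j$}
if $j$ precedes $i$ on the second ballot but not on the first.

\begin{lemma}\label{L}
Let $\cE$ be an outcome of the first election, and let
\[
  \cD:=\{i\in\cE:\tau_i<\tau_i'\}
\]
be the set of delayed winners. If $\cD\neq\emptyset$, then some member of
$\cD$ is dropped, or is overtaken by a candidate outside $\cD$.
\end{lemma}

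\begin{proof}
Suppose not. Consider a voter who at time $t$ pays to some $i\in\cD$ in the
first election. Then $t<\tau_i<\tau_i'$, and $i$ is not dropped. Hence, by
(P1), in the second election the voter pays at time $t$ to a candidate $j$ who
equals or precedes $i$.

We claim that $j\in\cD$. Otherwise $j$ has not overtaken $i$, so $j$ precedes
$i$ on the first ballot as well, and (P1) gives $\tau_j\le t<\tau_j'$.
Moreover, $\tau_j<\tau_i$, so $j\in\cE$ by (P3). Thus $j\in\cD$ after all.

So whenever a voter pays to $\cD$ in the first election, the same voter pays to
$\cD$ in the second. By the finite time $T:=\max_{i\in\cD}\tau_i$, the set
$\cD$ has received $|\cD|$ in the first election, and hence also in the
second. By (P2), $\tau_i'\le T$ for all $i\in\cD$. This is false for an
$i\in\cD$ with $\tau_i=T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tmono}]
Let $\tau_i$ and $\tau_i'$ be the election times before and after the change.
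Suppose that $\rmA\in\cE\setminus\cE'$. Since $|\cE|=|\cE'|$, there is a
candidate $\rmB\in\cE'\setminus\cE$.

When the change is made, nobody is dropped and only A overtakes anyone. By
Lemma~\ref{L}, the set $\{i\in\cE:\tau_i<\tau_i'\}$ cannot contain A. Thus
\begin{equation}\label{A}
  \tau_\rmA'\le\tau_\rmA .
\end{equation}

When the change is undone, only A is dropped or overtaken, and
$\rmA\notin\cE'$. By Lemma~\ref{L} with the two elections interchanged, the set
$\{i\in\cE':\tau_i'<\tau_i\}$ is empty. Thus
\begin{equation}\label{B}
  \tau_\rmB\le\tau_\rmB' .
\end{equation}

Together with (P3) for the two elections, these inequalities give
\begin{equation}\label{cycle}
  \tau_\rmA\le\tau_\rmB\le\tau_\rmB'\le\tau_\rmA'\le\tau_\rmA .
\end{equation}
Hence A and B are tied in both elections. The tie went to A before the change
and to B after it, which is the excepted case.
\end{proof}

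This completes the proof. The following two remarks record what else it
gives.

\begin{remark}
Janson's proof shows in addition that the change does not decrease the amount
that A has received by any given time, and Peters \cite[Theorem~5]{Peters}
uses this for a randomized version of the method. It follows here too.
Lemma~\ref{L} holds with the same proof if each candidate $i$ needs an amount
$c_i>0$ instead of $1$; just replace $|\cD|$ by $\sum_{i\in\cD}c_i$. Take
$c_\rmA=x\in(0,1]$ and $c_i=1$ for $i\neq\rmA$. This does not affect either
election until A has received $x$. Inequality \eqref{A} used only that
$\rmA\in\cE$, which we can arrange by letting $s$ be the number of candidates.
It then says that A reaches the amount $x$ no later after the change than
before.
\end{remark}

\begin{remark}\label{Rgroup}
Let $\cG$ be a non-empty set of candidates, and resolve ties by a fixed
priority order. Change the ballots so that no name is removed, only members of
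$\cG$ are inserted, and no name outside $\cG$ passes a name that used to
precede it. \emph{If $\cG\subseteq\cE$, then $\cG\cap\cE'\neq\emptyset$.}

Indeed, when the change is made, nobody is dropped and only members of $\cG$
overtake. By Lemma~\ref{L} they are not all delayed, so \eqref{A} holds for some
$\rmA\in\cG$. When the change is undone, only members of $\cG$ are dropped or
overtaken. If $\cG\cap\cE'=\emptyset$, the lemma therefore gives \eqref{B} for
any $\rmB\in\cE'\setminus\cE$, and \eqref{cycle} contradicts the tie rule.

This is an analogue for ordered ballots of the weak support monotonicity of
S\'anchez-Fern\'andez and Fisteus \cite{SF}.
\end{remark}

\begin{example}
An example of Lanke, reported in \cite[Example~13.16]{Janson} and slightly
trimmed here, shows that $\cG\subseteq\cE'$ may fail in Remark~\ref{Rgroup}.
Take $s=2$ and the ballots
\[
  15\ \text{AB},\qquad 12\ \text{B},\qquad 14\ \text{C}.
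\]
Then $(\tau_\rmA,\tau_\rmB,\tau_\rmC)=(\frac1{15},\frac2{27},\frac1{14})$, and
the outcome is $\{\rmA,\rmC\}$. Three additional ballots AC change the times to
$(\frac1{18},\frac{11}{162},\frac7{102})$, and the outcome to
$\{\rmA,\rmB\}$.
\end{example}

\section{Proportionality}\label{Sprop}

In \emph{\phragmen's unordered method}, a ballot is a set of candidates. The
rounds are as in Section~\ref{SSrounds}, except that a ballot counts for all
its unelected names.

In both methods, the winning value $t$ never decreases from one round to the
next, since immediately after a round no candidate has more than $1$ available
at voting power $t$. Thus all amounts spent are non-negative, and after a
round with winning value $t$, every ballot has spent at most $t$.

\begin{theorem}[Janson {\cite[Theorem 16.1]{Janson}}]\label{Tprop}
Let there be $V$ votes, let $1\le\ell\le s$ be an integer, and consider a group
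of $n>\ell V/(s+1)$ voters.
\begin{itemize}
\item[(i)] In the unordered method, if they all vote for the same set $\cC$,
  with $|\cC|\ge\ell$, then $|\cC\cap\cE|\ge\ell$.
\item[(ii)] In the ordered method, if the first $\ell$ names on each of their
  ballots form the same set $\cC$, in any order, then $\cC\subseteq\cE$.
\end{itemize}
\end{theorem}

The count below is essentially Janson's; see also \cite[Theorem~2]{MK} for an
extension of (ii). The difference is that we stop when the $\ell$-th member of
$\cC$ is elected, and not after $s$ rounds. The group then has no unspent voting
power, so the separate estimates of unspent power for (i) and (ii) are not
needed.

\begin{proof}
Run the method until the $\ell$-th member of $\cC$ is elected. Let this happen in
round $\ell+m$, with winning value $t$. So far, the $n$ ballots of the group have
counted only for members of $\cC$, and they all count for the winner of this
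round. Hence each has spent exactly $t$, all of it on $\ell$ members of $\cC$,
and so $nt\le\ell$. The $m$ elected candidates outside $\cC$ were paid for by the
other ballots, so $m\le(V-n)t$. Consequently,
\[
  \ell+m\le\ell+(V-n)\frac{\ell}{n}=\frac{\ell V}{n}<s+1 .
\]
Thus $\ell$ members of $\cC$ are elected in the first $s$ rounds.
\end{proof}

\begin{remark}
The last sentence of \cite[Theorem~16.1(ii)]{Janson}, on identical ballots,
also admits $n=\ell V/(s+1)$. That case depends on the tie rule, as one ballot
A and one ballot B show for $s=\ell=1$. If ties are resolved in favour of $\cC$,
then (ii) holds in this case too. For either $m=0$, or the $m$ other candidates
are elected strictly before time $t$ and so $m<(V-n)t$; in both cases
$\ell+m<s+1$.
\end{remark}

\end{document}
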